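# Offline Preference Learning with Clustering and Active Data-Augmentation beyond Bradley–Terry: The Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning from logged pairwise comparisons usually assume that every user follows the Bradley–Terry–Luce (BTL) model. Under this assumption, Liu et al. (2026) pool the logs of similar users, add $N$ active queries, and obtain suboptimality $\tilde O(\sqrt{d/(\lambda+N/d)})$. Here $d$ is the dimension and $\lambda$ is the smallest eigenvalue of the pooled information matrix. We remove the BTL assumption. Each user has their own link function, of which only slope bounds are known. The logs and the action set are arbitrary, and the clusters are unknown. For clusters that are separated in a link-free sense, we prove that the minimax suboptimality is, up to logarithmic factors,

$$\min\Big\{1,\ \frac{d}{\sqrt N},\ \sqrt{\frac d\lambda}+\Big(\frac{\omega^2\chi}{N}\Big)^{1/4}\Big\},$$

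where $\chi$ is the condition number of the pooled matrix and $\omega$ is the effective number of different log designs. For large balanced logs, accuracy $\varepsilon$ therefore takes $\tilde\Theta(\min\{d^2\varepsilon^{-2},\varepsilon^{-4}\})$ queries. Offline data alone can fail, but a dimension-free number of queries replaces knowledge of the links. Our hybrid algorithm needs no clustering threshold, and it can retain the earlier guarantees when BTL does hold.

## 1. Introduction

Pairwise comparisons are a main source of supervision for language model alignment and recommendation. One user's log rarely covers the feature space well. Liu et al. (2026) address this in two ways. Their Off-C²PL pools the logs of users with similar preferences, and their ADA-Off-C²PL adds actively chosen queries to the test user.

Both methods assume that every user converts reward differences into choice probabilities through the same known logistic function. Real annotators differ in attentiveness and in how they treat close calls, and Liu et al. list feedback beyond BTL as future work. The offline theory for unknown links closest to our setting assumes that the data identify the reward up to scale (Kallus, 2025). A fixed log need not do so, however large its minimum eigenvalue is. This leads to our question:

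*When every user has an unknown link, how much of the benefit of pooled offline data survives, and how many active queries are needed to recover it?*

We study both models of Liu et al. The key observation is that an arbitrary log, although it may not identify the preference vector, places it near a low-dimensional subspace. For large balanced logs, distance $\varepsilon$ requires dimension only $\tilde O(1/\varepsilon)$. Active queries can then be spent on that subspace. Appendix A discusses related work and the origins of our techniques.

**Contributions.** (i) For the pure offline model, Section 3 shows how to **cluster and pool without knowing the links**. It extends Theorem 3.3 of Liu et al. at the cost of a computable identification margin. There is no estimation cost per user link.

(ii) For the hybrid model, our main result, Theorem 4.2, **removes the BTL assumption from Theorem 4.1 of Liu et al.** It needs no identification condition, and the price is the additive term $(\omega^2\chi/N)^{1/4}$. The bound holds for all clustering thresholds on a dyadic grid at once. The output is also within a constant factor of any supplied baseline, including ADA-Off-C²PL.

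(iii) Theorem 4.3 gives a **matching lower bound** in all five parameters $d,\lambda,\chi,\omega,N$. In particular, no algorithm can remove the added term.

## 2. Setting

**Notations.** We write $\lambda_i(M)$ for the $i$-th smallest eigenvalue of $M$, $M^{+/2}$ for the square root of its pseudo-inverse, and $\|x\|_M^2=x^\top Mx$. Unmarked norms are Euclidean or operator norms. Scalar functions act entrywise on vectors. A function has *slopes in* $[a,b]$ if all its difference quotients lie in $[a,b]$.

There are $U$ users. User $v$ has an unknown vector $\theta_v\in\Theta=\{\theta'\in\mathbb R^d:\|\theta'\|\le1\}$, where $d\ge2$. Users with equal vectors form a cluster. The test user is $u$, and we abbreviate $\theta=\theta_u$.

A known feature map satisfies $\|\phi(x,a)\|\le1$. Comparing actions $a,a'$ in context $x$ gives the feature difference $z=\phi(x,a)-\phi(x,a')$. The label is $y=1/2$ if $a$ wins and $y=-1/2$ otherwise. For user $v$,

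$$\mathbb E[y]=F_v(\theta_v^\top z).$$

**Assumption 2.1** (Unknown links). Each $F_v$ is unknown, satisfies $F_v(0)=0$, and has slopes in $[\kappa,1]$ for a known $\kappa\in(0,1/2]$.

Links may differ within a cluster. Only their values on $[-2,2]$ matter, and we extend them to $\mathbb R$ with the same slope bounds. BTL is the case $F_v=\sigma-1/2$, with $\sigma$ the sigmoid and $\kappa=1/(2+e^2+e^{-2})$. Inverse links lie in the convex class $\mathcal G$ of functions with $G(0)=0$ and slopes in $[1,1/\kappa]$.

User $v$ has a log of $N_v\ge1$ comparisons, whose feature differences form the rows of an arbitrary fixed matrix $Z_v$. All offline labels are independent. The labels of $v$ form a vector $y_v$ with mean $p_v=F_v(Z_v\theta_v)$. Put $M_v=Z_v^\top Z_v$.

For a policy $\pi$, let $\bar\phi(\pi)=\mathbb E_{x\sim\rho_p}\phi(x,\pi(x))$, where the context distribution $\rho_p$ is known, as in Off-C²PL. We assume that maxima over actions and policies are attained. With $\pi^*$ optimal for $u$, the loss is

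$$\mathrm{SubOpt}(\pi)=\theta^\top\big(\bar\phi(\pi^*)-\bar\phi(\pi)\big)\in[0,2].$$

**Pure Offline Model:** The learner sees only the logs, so $N=0$.

**Active Data-Augmented Model:** The learner may also put $N$ adaptively chosen comparisons $(x,a,a')$ to user $u$.

Fix $\delta\in(0,1)$. Let $n=2+d+U+N+\sum_vN_v$ and $\iota=\lceil\log_2(8n/\delta)\rceil$. The notation $\tilde O$ hides fixed powers of $\iota$ and $1/\kappa$.

For a set $\mathcal V$ of users, define

$$M_{\mathcal V}=\sum_{v\in\mathcal V}M_v,\qquad \omega_{\mathcal V}=\max\Big\{1,\sum_{v\in\mathcal V}\big\|M_{\mathcal V}^{+/2}M_vM_{\mathcal V}^{+/2}\big\|\Big\}.$$

Always $\omega_{\mathcal V}\le\min\{|\mathcal V|,d\}$. If the $M_v$ are proportional to one matrix up to constant factors, then $\omega_{\mathcal V}=O(1)$ for any number of users. We call the logs *balanced* if $\omega_{\mathcal V}$ and the condition number of $M_{\mathcal V}$ are both $O(1)$. This holds whenever every $M_v$ is well conditioned.

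*Remark 2.2* (Coverage does not give identification). Suppose a log repeats the basis vectors $e_1,\dots,e_d$ equally often. Its coverage is ideal. Yet even infinitely many labels reveal only the numbers $F_u(\theta^\top e_i)$, which in general do not determine the direction of $\theta$.

## 3. Algorithm with Pure Offline Data

Section 3.1 presents *Link-Free Offline Clustering* (LF-Off), and Section 3.2 gives its guarantees.

### 3.1. Algorithm Design: LF-Off

The idea is to group each user's comparisons into cells on which the true reward difference is nearly constant. Centering within cells then removes the unknown link.

**Binning.** For an integer $k\ge1$, the *$k$-grid* has knots $0$ and $\pm2(1+1/k)^{-j}$ for $0\le j\le k\iota$. There are at most $3k\iota$ knots. They divide $[-2,2]$ into intervals closed on the left, the last of which also contains $2$. An interval containing $t$ has length at most

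$$|t|/k+1/n.\tag{1}$$

Stack the logs of a set $\mathcal V$ into $Z$ and $y$, and let $\Lambda=\|M_{\mathcal V}\|$. Given $\theta'\in\Theta$, put two rows in the same *cell* if they belong to the same user and their values $\theta'^\top z$ lie in the same interval. Let $P(\theta')$ be the orthogonal projection that averages within cells, and let $P^\perp=I-P$. Let $Q(\theta')$ project onto the column space of $P^\perp(\theta')Z$.

The subroutine $\mathrm{Fit}(\mathcal V,k)$ starts at $\theta^1=0$ and iterates

$$\theta^{j+1}=\mathrm{Proj}_\Theta\Big(\theta^j+\frac{\kappa}{8\Lambda}Z^\top P^\perp(\theta^j)\,y\Big).$$

It returns $P(\theta^j)$ for the $j\le k^2$ that minimizes $\|Q(\theta^j)y\|$. If $\Lambda=0$, it returns $P(0)$.

**Offline Cluster Learning.** Let $\bar\lambda_v=1+\lambda_1(M_v)$. We measure how far two logs are from being explained by one preference vector:

$$\Delta(u,v)=\min_{\theta'\in\Theta,\ G,G'\in\mathcal G}\ \frac{\|Z_u\theta'-G(p_u)\|}{\sqrt{\bar\lambda_u}}+\frac{\|Z_v\theta'-G'(p_v)\|}{\sqrt{\bar\lambda_v}}.\tag{2}$$

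For each user, set

$$k_v=\lceil(1+\|M_v\|)^{1/3}\rceil,\qquad \hat p_v=\mathrm{Fit}(\{v\},k_v)\,y_v,\qquad \mathrm{CI}_v=\frac{51}{\kappa^3}\sqrt{\frac{(d+k_v)\iota}{\bar\lambda_v}}.$$

Let $\hat\Delta(u,v)$ be (2) with $\hat p$ in place of $p$. This is a finite convex program, because only finitely many values of $G$ and $G'$ enter. The neighborhood at threshold $\hat\gamma>0$ is

$$\mathcal V_{\hat\gamma}=\{u\}\cup\{v:\hat\Delta(u,v)\le\mathrm{CI}_u+\mathrm{CI}_v<\hat\gamma/2\}.\tag{3}$$

**Data Aggregation.** Stack the logs of $\mathcal V_{\hat\gamma}$ and compute

$$\tilde M=M_{\mathcal V_{\hat\gamma}},\qquad P=\mathrm{Fit}(\mathcal V_{\hat\gamma},k),\qquad A=Z^\top P^\perp Z.\tag{4}$$

The matrix $A$ records how the features vary within cells. For a bias level $B$, define

$$\beta_k(B)=44\kappa^{-2}\big(\sqrt\iota\,(\sqrt d+B)+\|\tilde M\|^{1/2}/k\big).$$

**Policy Output.** Suppose $\tilde M\succ0$. Let $\zeta$ minimize $\zeta^\top A\zeta$ subject to $\|\zeta\|_{\tilde M}=1$. The *identification margin* is $\mu=\lambda_2(\tilde M^{-1/2}A\tilde M^{-1/2})\in[0,1]$.

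> **Algorithm 1: LF-Off**
>
> 1. **Input** the logs, $\hat\gamma$, $k\le n$, a bias allowance $\bar B\ge0$, and a reference vector $\phi_0$.
> 2. Compute (3) and (4).
> 3. Set $\tilde\theta=\zeta\zeta^\top Z^\top y$ and $\tilde\beta=3\beta_k(\bar B)/\sqrt\mu$.
> 4. **Output** a maximizer $\hat\pi$ of $\tilde J(\pi)=\tilde\theta^\top(\bar\phi(\pi)-\phi_0)-\tilde\beta\|\bar\phi(\pi)-\phi_0\|_{\tilde M^{-1}}$.

### 3.2. Theoretical Results for Algorithm 1

Proofs are in Appendix B. Lemmas 3.2 and 3.3 and Theorem 3.4 hold on a single event $\mathcal E$ of probability at least $1-\delta/4$, simultaneously for all $\hat\gamma$ and all $k\le n$. Define

$$\mathcal R_{\hat\gamma}=\{u\}\cup\{v:\theta_v=\theta,\ \mathrm{CI}_u+\mathrm{CI}_v<\hat\gamma/2\},\qquad \mathcal W_{\hat\gamma}=\{v\in\mathcal V_{\hat\gamma}:\theta_v\ne\theta\},$$

$$B_{\hat\gamma}^2=\sum_{v\in\mathcal W_{\hat\gamma}}\big(1+\|\theta_v-\theta\|_{M_v}^2\big).$$

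**Definition 3.1** (Link-free gap). Let $\gamma=\min\{\Delta(u,v):\theta_v\neq\theta\}$, with $\min\emptyset=\infty$.

**Lemma 3.2** (Neighbors). *We have $\mathcal V_{\hat\gamma}=\mathcal R_{\hat\gamma}\cup\mathcal W_{\hat\gamma}$, and every $v\in\mathcal W_{\hat\gamma}$ satisfies $\Delta(u,v)<\hat\gamma$. In particular, $B_{\hat\gamma}=0$ when $\hat\gamma\le\gamma$.*

We use this gap because, by Remark 2.2, users at positive Euclidean distance can have identically distributed logs. If all users are known to share one link, one may impose $G=G'$ in (2) without changing any proof. For two users with the same design and $M_u\succeq I$, the triangle inequality then gives $\Delta(u,v)\ge\kappa\|\theta_u-\theta_v\|/\sqrt2$, so a Euclidean gap suffices.

The next lemma describes what an arbitrary log reveals.

**Lemma 3.3** (Localization). *We have $\|\theta\|_A\le\beta_k(B_{\hat\gamma})$. Let $S_m$ be spanned by $m$ eigenvectors of $A$ with the smallest eigenvalues. For all integers $r\ge0$ and $m$ with $r+6k\iota\,\omega_{\mathcal V_{\hat\gamma}}\le m<d$,*

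$$\operatorname{dist}(\theta,S_m)\le\frac{\sqrt2\,\beta_k(B_{\hat\gamma})}{\sqrt{\lambda_{r+1}(\tilde M)}}.$$

For balanced logs without bias, $\theta$ is thus within $\tilde O\big((d/\lambda_1(\tilde M))^{1/2}+1/k\big)$ of a known subspace of dimension $\tilde O(k)$. When $A$ has only one small direction, the logs alone suffice.

**Theorem 3.4.** *If $\tilde M\succ0$, $\mu>0$ and $\bar B\ge B_{\hat\gamma}$, then Algorithm 1 satisfies*

$$\mathrm{SubOpt}(\hat\pi)\le\tilde O\Big(\frac{\sqrt d+\bar B+\|\tilde M\|^{1/2}/k}{\sqrt\mu}\ \|\bar\phi(\pi^*)-\phi_0\|_{\tilde M^{-1}}\Big).$$

Take $\hat\gamma\le\gamma$, $\bar B=0$ and $k\ge(\|\tilde M\|/d)^{1/2}$. The bound then has the form of Equation (10) of Liu et al., multiplied by $\mu^{-1/2}$. This factor is constant for diffuse logs, such as rows drawn uniformly from the unit ball.

**Proposition 3.5.** *Suppose each user's rows are i.i.d. with $\mathbb E zz^\top\preceq s^2I$, and their projection on any two-dimensional subspace has density at most $C_0/s^2$. There is an absolute constant $C$ such that, if all $N_v\ge C\iota^2(d+k+s^{-2})$, then $\tilde M\succ0$ and $\mu\ge(160C_0)^{-2}$ with probability at least $1-\delta$.*

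*Remark 3.6* (Bias). In Liu et al., heterogeneous neighbors lie within Euclidean distance $\hat\gamma$ of $\theta$. For such neighbors, $B_{\hat\gamma}\le3\hat\gamma\sqrt{N_{\mathcal W}}$, where $N_{\mathcal W}$ is their total sample count. Indeed, $\|M_v\|\le4N_v$, and (3) forces $\hat\gamma^2N_v\ge1$. The corresponding term in their bounds is $\hat\gamma\sqrt{dN_{\mathcal W}}$.

## 4. Algorithm with Active Data-Augmentation

For general logs, the margin $\mu$ can be zero. We now show that active queries remove the need for it. Section 4.1 presents *Link-Free Active Data-Augmentation* (LF-ADA), and Section 4.2 gives matching upper and lower bounds.

### 4.1. Algorithm Design: LF-ADA

**Input and Initialization.** Let $N_0=\lfloor N/(20\iota^4)\rfloor$. The subroutine $\mathrm{Query}(S)$ receives a subspace $S$ of dimension $m$ and sets

$$\bar k=m+\lceil1024\iota^2/\kappa^3\rceil,\qquad\Gamma=8\bar k\iota^2,\qquad\beta=\frac{8\sqrt\Gamma}{\kappa},\qquad\varepsilon=\varepsilon_m=\frac{23\Gamma}{\kappa\sqrt{N_0}}.$$

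If $\varepsilon>1$, it returns an arbitrary policy.

Otherwise, it represents an inverse link by its vector $c$ of values at the knots of the $\bar k$-grid. The linear interpolant is $G_c(h)=c^\top\ell(h)$, where $\ell(h)$ is the vector of interpolation weights and $\|\ell(h)\|\le1$. Let $\mathcal C$ be the convex set of pairs $(\theta',c)$ such that $\theta'\in\Theta$, $G_c(0)=0$, and $G_c$ has slopes in $[1,1/\kappa]$.

Start at $w_1=(0,c_1)$, where $G_{c_1}$ is the identity. The initial matrix $H_1$ equals $64\beta^2\varepsilon^{-2}I$ on $S^\perp$. It equals the identity on $S$ and on the link coordinates.

**Active Data-Augmentation.** Given $w_t=(\hat\theta_t,c_t)\in\mathcal C$, define the predicted label mean $h_t(z)\in[-2,2]$ and the lifted feature $\psi_t(z)$ by

$$G_{c_t}(h_t(z))=\hat\theta_t^\top z,\qquad \psi_t(z)=\big(z,\,-\ell(h_t(z))\big).$$

Query any available comparison $z_t$ that satisfies

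$$\|\psi_t(z_t)\|_{H_t^{-1}}>\frac{|h_t(z_t)|+\varepsilon}{2\beta}.\tag{5}$$

Write $h_t=h_t(z_t)$ and $\psi_t=\psi_t(z_t)$. After observing $y_t$, update

$$H_{t+1}=H_t+\psi_t\psi_t^\top,\qquad w_{t+1}=\mathrm{Proj}_{\mathcal C}\Big(w_t+\frac2\kappa(y_t-h_t)H_{t+1}^{-1}\psi_t\Big),$$

where the projection uses the norm $\|\cdot\|_{H_{t+1}}$. When no comparison satisfies (5), return the greedy policy $x\mapsto\arg\max_a\hat\theta_t^\top\phi(x,a)$.

**Policy Output.** The best threshold and dimension are unknown, so we compare candidates directly. For two policies, let $\widehat{\mathrm{Win}}(\pi,\pi')$ be the mean label of $N_0$ fresh queries $(x,\pi(x),\pi'(x))$ with $x\sim\rho_p$.

> **Algorithm 2: LF-ADA**
>
> 1. **Input** the logs, $N$, and any baseline policy $\pi^0$. If $N_0=0$, output $\pi^0$.
> 2. For each distinct set $\mathcal V=\mathcal V_{\hat\gamma}$ with $\hat\gamma\in2^{\mathbb Z}$, and each $m\in\{1,2,4,\dots\}$ with $m<d$, compute (4) with $k=\max\{1,\lfloor m/(12\iota\omega_{\mathcal V})\rfloor\}$. Add $\mathrm{Query}(S_m)$ to the candidates.
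> 3. Add $\mathrm{Query}(\mathbb R^d)$ to the candidates.
> 4. Let $\bar\pi$ attain $\min_\pi\max_{\pi'}\widehat{\mathrm{Win}}(\pi',\pi)$ over the candidates.
> 5. **Output** $\hat\pi=\bar\pi$ if $\widehat{\mathrm{Win}}(\bar\pi,\pi^0)>\sqrt{2\iota/N_0}$, and $\hat\pi=\pi^0$ otherwise.

For fixed $\kappa$, the algorithm uses polynomially many convex programs, eigendecompositions, and scans of the available comparisons. ADA-Off-C²PL also performs one such scan per query.

### 4.2. Theoretical Results for Algorithm 2

**Lemma 4.1** (Learning near a subspace). *$\mathrm{Query}(S)$ always makes fewer than $N_0$ queries. If $\operatorname{dist}(\theta,S)\le\varepsilon_m/16$, its output has suboptimality at most $\varepsilon_m/\kappa$ with probability at least $1-e^{-2\iota}$.*

The distance from $\theta$ to $S$ is not multiplied by any power of $m$. This is what allows a sharp rate for arbitrary action sets.

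**Theorem 4.2** (Main result). *Under Assumption 2.1, Algorithm 2 makes at most $N$ queries. With probability at least $1-\delta$, simultaneously for all $\hat\gamma\in2^{\mathbb Z}$ and all $0\le r<d$,*

$$\mathrm{SubOpt}(\hat\pi)\le\tilde O\bigg(\min\bigg\{\frac d{\sqrt N},\ \frac{\sqrt d+B_{\hat\gamma}}{\sqrt{\lambda_{r+1}(\tilde M)}}+\frac r{\sqrt N}+\Big(\frac{\omega^2\chi_r}{N}\Big)^{1/4}\bigg\}\bigg),\tag{6}$$

*where $\tilde M=M_{\mathcal V_{\hat\gamma}}$, $\omega=\omega_{\mathcal V_{\hat\gamma}}$, $\chi_r=\lambda_d(\tilde M)/\lambda_{r+1}(\tilde M)$, and division by zero gives $+\infty$. On the same event, $B_{\hat\gamma}=0$ whenever $\hat\gamma\le\gamma$, and*

$$\mathrm{SubOpt}(\hat\pi)\le\kappa^{-1}\,\mathrm{SubOpt}(\pi^0).\tag{7}$$

The baseline may depend on the logs and on earlier queries. In particular, one can run ADA-Off-C²PL first and use its output as $\pi^0$, which doubles the budget. When BTL holds, (7) preserves all its guarantees up to the factor $1/\kappa$, including those stated with the Euclidean gap. When BTL fails, (6) still applies.

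The index $r$ handles imbalanced logs. Suppose $\lambda_{d^*+1}(\tilde M)\ge N/d^*$ and $B_{\hat\gamma}=0$. For the better of $r=0$ and $r=d^*$, the terms other than the fourth root are $O\big((d/(\lambda_1(\tilde M)+N/d^*))^{1/2}\big)$. This is the rate in Corollary 4.4 of Liu et al., which assumes that the whole unit ball can be queried. Theorem 4.2 makes no such assumption.

The fourth-root term is the price of the unknown links, and it is necessary.

**Theorem 4.3** (Lower bound). *Let $\kappa\le1/12$, $\lambda\ge1$, $\chi\ge4$, $\omega\in\{1,\dots,d-1\}$ and $N\ge1$. For every algorithm making at most $N$ queries, there is an instance with a single cluster $\mathcal V$ such that $\lambda_1(M_{\mathcal V})\ge\lambda$, $\lambda_d(M_{\mathcal V})\le\chi\lambda_1(M_{\mathcal V})$, $\omega_{\mathcal V}\le\omega$, and*

$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge c\,\min\Big\{1,\ \frac d{\sqrt N},\ \sqrt{\frac d\lambda}+\Big(\frac{\omega^2\chi}N\Big)^{1/4}\Big\},\tag{8}$$

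*where $c>0$ is an absolute constant. This holds even if the clustering is known and the whole unit ball can be queried.*

The hard logs have size polynomial in $d,\lambda,\chi$. Taking $N=1$ shows that every purely offline algorithm has constant worst-case suboptimality, however large $\lambda$ is. Some identification condition is therefore necessary in Theorem 3.4.

**Corollary 4.4** (Minimax rate). *In the parameter range of Theorem 4.3, consider the instances for which, at some $\hat\gamma\in2^{\mathbb Z}$ with $\hat\gamma\le\gamma$, the set $\mathcal R_{\hat\gamma}$ satisfies the three conditions on $\lambda,\chi,\omega$. Their minimax expected suboptimality is the right side of (8), up to the factors hidden in $\tilde O$.*

For balanced logs with $\lambda\ge\tilde\Omega(d/\varepsilon^2)$, accuracy $\varepsilon$ thus takes $\tilde\Theta(\min\{d^2\varepsilon^{-2},\varepsilon^{-4}\})$ queries. In the worst case, such logs reduce the query budget precisely when $\varepsilon\gg1/d$, up to logarithms.

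## 5. Conclusion

We determined the cost of dropping the BTL model in clustered preference learning with active data-augmentation. Logs with unknown links confine the preference vector to a neighborhood of a small subspace, and active queries resolve what remains at the optimal rate. The lower bound matches (6) for $r=0$ and no bias. We do not claim optimality in $\kappa$, in the logarithmic factors, or in the gap needed for clustering. Adaptively collected logs and faster rates for smoother links remain open.

# Appendix

Appendix A reviews related work. Appendix B proves the results of the main text, using the technical lemmas in Appendix C.

## A. Related Works and Comparisons of Main Results

**Offline and Active Preference Learning.** Zhu et al. (2023) analyze pessimism under BTL, and line 4 of Algorithm 1 is their rule. Das et al. (2024) obtain the purely active rate $\tilde O(d/\sqrt N)$ under BTL. Zhao & Jun (2026) study instance-dependent experimental designs. Our subject is the value of an existing log when the links are unknown.

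**Heterogeneous Preference Learning.** Clustering of bandits goes back to Gentile et al. (2014). The offline model, the principle of connecting only well-estimated users, and the split into homogeneous and heterogeneous neighbors come from Liu et al. (2025; 2026). Kim (2026) studies multi-task linear regression without eigenvalue lower bounds.

**Unknown Links.** Estimating an identified single index is classical (Han, 1987). Kallus (2025) learns policies from i.i.d. comparisons with one unknown link and general policy classes, under identification and margin assumptions. Our $\mu$ is an empirical analogue of his margin. Theorem 4.2 covers logs for which such assumptions fail. Zhang & Ying (2025) prove online convergence to a stationary policy. Their bound also contains a fourth root, but it carries a factor $\sqrt d$ and controls a gradient norm. Single-index bandits (Dey et al., 2026; Arya & Ong, 2026) and active single-index regression (In et al., 2026) concern regret and prediction loss, respectively. We know of no earlier result giving the hybrid rate (8).

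**Techniques.** Fit adapts the Isotron of Kalai & Sastry (2009), using the partialling-out idea of Robinson (1988). Reading directions from within-cell variation is related to sliced inverse regression (Li, 1991). Moving the link to the response side is familiar from transformation models (Breiman & Friedman, 1985). Query combines the online Newton step (Hazan et al., 2007), its confidence analysis (Zhang et al., 2016), margin-based sampling (Dekel et al., 2012), and a regularizer adapted to a subspace (Jun et al., 2019).

*Table 1. Bounds without bias, with $r=0$ and logarithms omitted. Here $\lambda$ is the minimum eigenvalue of each method's pooled matrix. Liu et al. regularize this matrix and, in the hybrid case, include the active samples.*

| Result | Links | Data | Suboptimality |
|---|---|---|---|
| Liu et al., Theorem 3.3 | BTL | offline | $\sqrt{d/\lambda}$ |
| Das et al. | BTL | active | $d/\sqrt N$ |
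| Liu et al., Theorem 4.1 | BTL | hybrid | $\min\{d/\sqrt N,\sqrt{d/\lambda}\}$ |
| Theorem 3.4 | unknown, per user | offline | $\sqrt{d/(\mu\lambda)}$ |
| **Theorems 4.2 and 4.3** | unknown, per user | hybrid | $\min\{d/\sqrt N,\sqrt{d/\lambda}+(\omega^2\chi/N)^{1/4}\}$, tight |

## B. Detailed Proofs

The event $\mathcal E$ is the event of Lemma C.1. We write $\eta=y-\mathbb Ey$ for the offline noise.

### B.1. Proof of Lemma 3.2

Fix a user $v$ and let $P=\mathrm{Fit}(\{v\},k_v)$. Apply Lemma C.2 with $\theta_v$ in place of $\theta$ and $\nu=5\sqrt{d\iota}$. Since $\|M_v\|^{1/2}/k_v\le\sqrt{k_v}$, the first inequality of (13) gives

$$\|\hat p_v-p_v\|\le\|P\eta\|+\|P^\perp Z_v\theta_v\|\le5\sqrt{(d+k_v)\iota}+\frac{30\sqrt{d\iota}+8\sqrt{k_v}+8}{\kappa^2}\le\kappa\sqrt{\bar\lambda_v}\,\mathrm{CI}_v.$$

Every function in $\mathcal G$ is $1/\kappa$-Lipschitz. Hence $|\hat\Delta(u,v)-\Delta(u,v)|\le\mathrm{CI}_u+\mathrm{CI}_v$.

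If $\theta_v=\theta$, the true inverse links show that $\Delta(u,v)=0$, so the first inequality in (3) holds. Thus the homogeneous members of $\mathcal V_{\hat\gamma}$ are exactly $\mathcal R_{\hat\gamma}$. Every other member satisfies $\Delta(u,v)\le2(\mathrm{CI}_u+\mathrm{CI}_v)<\hat\gamma$. ∎

### B.2. Proof of Lemma 3.3

Let $q$ stack the vectors $F_v(Z_v\theta)$ over $v\in\mathcal V_{\hat\gamma}$, and put $\xi=y-q$. The links are $1$-Lipschitz, so $\|\xi-\eta\|\le B_{\hat\gamma}$. Also $|\mathcal W_{\hat\gamma}|\le B_{\hat\gamma}^2$. Let $\Pi$ project onto the column space of $Z$. Lemmas 3.2 and C.1 give

$$\max\{\|Q(\theta')\xi\|,\|\Pi\xi\|\}\le\nu:=6\sqrt\iota\,(\sqrt d+B_{\hat\gamma})\qquad\text{for all }\theta'\in\Theta.\tag{9}$$

Lemma C.2 now yields $\|\theta\|_A=\|P^\perp Z\theta\|\le\beta_k(B_{\hat\gamma})$.

Next let $K=\tilde M^{+/2}Z^\top PZ\tilde M^{+/2}$ and $\omega=\omega_{\mathcal V_{\hat\gamma}}$. The projection $P$ has one diagonal block $P_v$ per user, of rank at most $3k\iota$. Therefore

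$$\operatorname{tr}K=\sum_v\|P_vZ_v\tilde M^{+/2}\|_F^2\le3k\iota\sum_v\|Z_v\tilde M^{+/2}\|^2\le3k\iota\omega.$$

So at most $6k\iota\omega$ eigenvalues of $K$ exceed $1/2$.

Consider vectors $x$ such that $\tilde M^{1/2}x$ is orthogonal to the corresponding eigenvectors of $K$, and $x$ is orthogonal to the bottom $r$ eigenvectors of $\tilde M$. These are at most $m$ linear constraints. Since $Zx=Z\tilde M^{+/2}\tilde M^{1/2}x$, every such vector satisfies

$$x^\top Ax=x^\top\tilde Mx-(\tilde M^{1/2}x)^\top K(\tilde M^{1/2}x)\ge\tfrac12\lambda_{r+1}(\tilde M)\|x\|^2.$$

The Courant–Fischer theorem gives $\lambda_{m+1}(A)\ge\lambda_{r+1}(\tilde M)/2$. The claim follows from $\|\theta\|_A^2\ge\lambda_{m+1}(A)\operatorname{dist}(\theta,S_m)^2$. ∎

### B.3. Proof of Theorem 3.4

Write $\theta=a\zeta+x$ with $\zeta^\top\tilde Mx=0$. As $\zeta$ is a bottom generalized eigenvector, $\|\theta\|_A^2\ge\mu\|x\|_{\tilde M}^2$. Lemma 3.3 gives $\|x\|_{\tilde M}\le\beta_k(\bar B)/\sqrt\mu$.

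Each entry of $q$ has the form $c_i\,\theta^\top z_i$ with $c_i\in[\kappa,1]$. Put $\bar c=\sum_ic_i(\zeta^\top z_i)^2\in[\kappa,1]$. By Cauchy–Schwarz and (9),

$$|\zeta^\top Z^\top y-\bar ca|\le\|x\|_{\tilde M}+\nu.$$

Thus $\|\tilde\theta-\bar c\theta\|_{\tilde M}\le2\|x\|_{\tilde M}+\nu\le\tilde\beta$. For every policy $\pi$, it follows that

$$0\le\bar c\,\theta^\top(\bar\phi(\pi)-\phi_0)-\tilde J(\pi)\le2\tilde\beta\|\bar\phi(\pi)-\phi_0\|_{\tilde M^{-1}}.$$

Since $\tilde J(\hat\pi)\ge\tilde J(\pi^*)$, we obtain $\kappa\,\mathrm{SubOpt}(\hat\pi)\le2\tilde\beta\|\bar\phi(\pi^*)-\phi_0\|_{\tilde M^{-1}}$. ∎

### B.4. Proof of Proposition 3.5

Let $\tau=s/(32C_0)$. Take $\theta'\in\Theta$, a unit vector $x\perp\theta'$, and a function $g$ that is constant on grid intervals. Choose a unit vector $e\perp x$ of which $\theta'$ is a multiple. Markov's inequality gives $\mathbb P(|e^\top z|>2s)\le1/4$. In the plane spanned by $e$ and $x$, the region

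$$\{|e^\top z|\le2s,\ |x^\top z-g(\theta'^\top z)|<\tau\}$$

has area $8s\tau$, and hence probability at most $1/4$. So the event $\{|x^\top z-g(\theta'^\top z)|\ge\tau\}$ has probability at least $1/2$.

On $2N_v$ points, these events cut out at most $\exp(O(\iota^2(d+k)))$ subsets. Indeed, there are $\exp(O(d\iota))$ binnings, as in Lemma C.1. Given a binning, membership is decided by $4N_v$ affine inequalities in at most $d+3k\iota$ variables.

The inequality of Vapnik & Chervonenkis (1971) bounds the probability that some empirical frequency deviates by more than $1/4$ by $4e^{-N_v/128}$ times this count. The matrix Chernoff bound (Tropp, 2012) gives $\mathbb P(\|M_v\|\ge6s^2N_v)\le d(e/6)^{3s^2N_v/2}$. For large $C$, these probabilities sum to at most $\delta$ over all users.

Outside these events, let $g$ give the cell means of $x^\top z$. For every user, every $\theta'$, and every unit $x\perp\theta'$,

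$$\|P_v^\perp(\theta')Z_vx\|^2\ge\frac{N_v\tau^2}4\ge\frac{\tau^2}{24s^2}\,x^\top M_vx.$$

Taking $\theta'=0$ shows that $M_v\succ0$. Summing over users and applying Courant–Fischer gives $\mu\ge\tau^2/(24s^2)\ge(160C_0)^{-2}$. ∎

### B.5. Proof of Lemma 4.1

If $\varepsilon>1$, then $\varepsilon/\kappa\ge2$ and there is nothing to prove. Assume $\varepsilon\le1$. After $t\le N_0$ queries, define

$$\Gamma_t=\log\frac{\det H_{t+1}}{\det H_1},\qquad\Sigma_t=\sum_{i\le t}(|h_i|+\varepsilon)^2.$$

**Step 1: the number of queries.** The determinant lemma, (5), and the inequality $\log(1+x)\ge x/2$ on $[0,1]$ give

$$t\varepsilon^2\le\Sigma_t\le8\beta^2\Gamma_t.\tag{10}$$

Split $H_1^{-1/2}H_{t+1}H_1^{-1/2}$ into the block on $S^\perp$ and the complementary block. Its determinant is at most the product of the two block determinants, by Fischer's inequality.

The complementary block has dimension at most $m+3\bar k\iota\le4\bar k\iota$. Its eigenvalues are at most $1+5t\le e^\iota$, because $\|\psi_i\|^2\le5$. The block on $S^\perp$ has log-determinant at most $4t\varepsilon^2/(64\beta^2)$, because $\log\det(I+X)\le\operatorname{tr}X$. By (10), this is at most $\Gamma_t/2$.

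Hence $\Gamma_t\le4\bar k\iota^2+\Gamma_t/2$, so $\Gamma_t\le\Gamma$. Then (10) gives

$$t\le8\beta^2\Gamma/\varepsilon^2=\tfrac{512}{529}N_0<N_0.$$

This holds for any labels, so the subroutine always stops within its budget.

**Step 2: linearization.** Let $G=F_u^{-1}$, let $c^*$ list its values at the knots, and put $w^*=(\theta,c^*)\in\mathcal C$. Fix a comparison $z$, and write $p=F_u(\theta^\top z)$ and $h=h_t(z)$. By construction, $w_t^\top\psi_t(z)=0$. Therefore

$$(w^*-w_t)^\top\psi_t(z)=G(p)-G(h)+e,\qquad |e|\le\frac1\kappa\Big(\frac{|h|}{\bar k}+\frac1n\Big),\tag{11}$$

where $e=G(h)-G_{c^*}(h)$ is bounded using (1).

At the queried comparison, denote the left side of (11) by $s_t$, and write $p_t,e_t$ for $p,e$. Then $p_t-h_t=a_t(s_t-e_t)$ for some $a_t\in[\kappa,1]$. Consequently,

$$s_t(p_t-h_t)\ge\tfrac12a_t(s_t^2-e_t^2)\ge\tfrac12(\kappa s_t^2-e_t^2).$$

**Step 3: the confidence ellipsoid.** Let $\Phi_t=\|w_t-w^*\|_{H_t}^2$ and $\eta_t=y_t-p_t$. Projection onto $\mathcal C$ does not increase the distance to $w^*$, and $(y_t-h_t)^2\le7$. Hence

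$$\begin{aligned}\Phi_{t+1}&\le\Phi_t+s_t^2-\frac4\kappa s_t(y_t-h_t)+\frac{28}{\kappa^2}\|\psi_t\|^2_{H_{t+1}^{-1}}\\&\le\Phi_t+X_t+\frac2\kappa e_t^2+\frac{28}{\kappa^2}\|\psi_t\|^2_{H_{t+1}^{-1}},\qquad X_t:=-s_t^2-\frac4\kappa s_t\eta_t.\end{aligned}\tag{12}$$

We sum (12) and bound the four contributions.

- Given the past, $\eta_t$ is centered and lies in an interval of length $1$. Hoeffding's lemma shows that $\exp(\frac{\kappa^2}2\sum_{i\le t}X_i)$ is a supermartingale. By Ville's inequality, $\sum_{i\le t}X_i\le4\iota/\kappa^2$ for all $t$, with probability at least $1-e^{-2\iota}$.
- We have $\sum_{i\le t}\|\psi_i\|^2_{H_{i+1}^{-1}}=\sum_{i\le t}(1-\det H_i/\det H_{i+1})\le\Gamma_t\le\Gamma$.
- By (10), (11) and $\bar k\ge1024\iota^2/\kappa^3$,
$$\frac2\kappa\sum_{i\le t}e_i^2\le\frac4{\kappa^3}\Big(\frac{8\beta^2\Gamma}{\bar k^2}+1\Big)\le\frac{\beta^2}4+\frac4{\kappa^3}.$$
- Since $\operatorname{dist}(\theta,S)\le\varepsilon/16$ and each entry of $c^*-c_1$ is at most $2/\kappa$ in magnitude, $\Phi_1\le1+\beta^2/4+12\bar k\iota/\kappa^2$.

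Each of $4\iota/\kappa^2$, $4/\kappa^3$, $1$ and $12\bar k\iota/\kappa^2$ is at most $\Gamma/\kappa^2$. Thus every iterate satisfies $\Phi_t\le\beta^2/2+32\Gamma/\kappa^2=\beta^2$.

**Step 4: the output.** At termination, (5) fails for every available $z$. The left side of (11) therefore has magnitude at most $(|h|+\varepsilon)/2$. Also $|e|\le(|h|+\varepsilon)/2$, because $\bar k\ge2/\kappa$ and $\varepsilon\ge2/(\kappa n)$. So

$$|p-h|\le|G(p)-G(h)|\le|h|+\varepsilon.$$

In any context, let $z$ compare an optimal action with the greedy action. Then $\hat\theta_t^\top z\le0$, so $h\le0$ and $p\le\varepsilon$. The loss in that context is $\theta^\top z=G(p)\le\varepsilon/\kappa$. ∎

### B.6. Proof of Theorem 4.2

If $N_0=0$, then $N<20\iota^4$ and both bounds are trivial. Assume $N_0\ge1$.

**Budget and good event.** Any two values $\mathrm{CI}_v$ differ by a factor of at most $3n$. Hence dyadic thresholds give at most $2\iota$ distinct sets $\mathcal V_{\hat\gamma}$, and there are at most $3\iota^2$ candidates. At most $16\iota^4$ ordered pairs of policies are compared. The total number of queries is at most $19\iota^4N_0\le N$.

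Let $\varepsilon_{\mathrm w}=\sqrt{2\iota/N_0}$, and let $\mathrm{Win}$ denote the conditional mean of $\widehat{\mathrm{Win}}$. We work on the event that $\mathcal E$ holds, the conclusion of Lemma 4.1 holds for every call, and all win estimates are accurate to $\varepsilon_{\mathrm w}$. We apply Lemma 4.1 conditionally on the logs, and Hoeffding's inequality conditionally on the policies. The failure probability is at most

$$\delta/4+3\iota^2e^{-2\iota}+32\iota^4e^{-4\iota}\le\delta.$$

**A good candidate exists.** The candidate $\mathrm{Query}(\mathbb R^d)$ has suboptimality at most $\varepsilon_d/\kappa=\tilde O(d/\sqrt N)$.

Now fix $\hat\gamma$ and $r$ with $\lambda:=\lambda_{r+1}(\tilde M)>0$. Let $m$ be the smallest power of two such that

$$m\ge\frac{C\iota}{\kappa^2}\Big(r+\omega+\sqrt{N/\lambda}\,(\sqrt d+B_{\hat\gamma})+(\omega^2\chi_rN)^{1/4}\Big),$$

where $C$ is a large absolute constant. If $m\ge d$, then $\varepsilon_d\le\varepsilon_m$.

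If $m<d$, the value of $k$ in line 2 satisfies $k\ge m/(24\iota\omega)$ and $r+6k\iota\omega\le m$. Lemma 3.3 gives

$$\operatorname{dist}(\theta,S_m)\le\frac{44\sqrt2}{\kappa^2}\Big(\frac{\sqrt\iota\,(\sqrt d+B_{\hat\gamma})}{\sqrt\lambda}+\frac{24\iota\omega\sqrt{\chi_r}}m\Big)\le\frac m{16\sqrt N}\le\frac{\varepsilon_m}{16}.$$

In both cases, some candidate has suboptimality at most $\varepsilon_m/\kappa=\tilde O(m/\sqrt N)$. This is the second expression in (6), plus $\tilde O(\omega/\sqrt N)$. If $\omega^2\le N$, then $\omega/\sqrt N\le(\omega^2\chi_r/N)^{1/4}$. If $\omega^2>N$, the fourth root exceeds $1$ and that bound is trivial.

**Selection.** For $a,b\ge0$, the slope bounds give $\kappa a-b\le F_u(a-b)\le a-\kappa b$. Apply this to the losses of two policies in each context and average:

$$\kappa\,\mathrm{SubOpt}(\pi')-\mathrm{SubOpt}(\pi)\le\mathrm{Win}(\pi,\pi')\le\mathrm{SubOpt}(\pi')-\kappa\,\mathrm{SubOpt}(\pi).$$

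Let $\pi^\circ$ be the best candidate, with suboptimality $s^\circ$. Then $\max_{\pi'}\widehat{\mathrm{Win}}(\pi',\pi^\circ)\le s^\circ+\varepsilon_{\mathrm w}$. The choice of $\bar\pi$ implies $\mathrm{Win}(\pi^\circ,\bar\pi)\le s^\circ+2\varepsilon_{\mathrm w}$. Hence

$$\mathrm{SubOpt}(\bar\pi)\le2(s^\circ+\varepsilon_{\mathrm w})/\kappa.$$

If the output is $\bar\pi$, then $\mathrm{Win}(\bar\pi,\pi^0)>0$, which gives (7). If the output is $\pi^0$, then (7) is immediate. In that case $\mathrm{Win}(\bar\pi,\pi^0)\le2\varepsilon_{\mathrm w}$, so $\mathrm{SubOpt}(\pi^0)\le(\mathrm{SubOpt}(\bar\pi)+2\varepsilon_{\mathrm w})/\kappa$. Since $\varepsilon_{\mathrm w}=\tilde O(N^{-1/2})$, (6) holds in both cases. ∎

### B.7. Proof of Theorem 4.3

We use the action set and parameters of Lemma C.3, and write $a=R/\sqrt m$. Every query satisfies $\sum_{i\ge1}z_i^2\le1$. We also use the chain rule for KL divergence and the bound

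$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(t))\,\|\,\mathrm{Ber}(\sigma(t'))\big)\le(t-t')^2/8,$$

which follows from $\sigma'\le1/4$. It suffices to prove (8) separately for each of the two summands.

**The term $\sqrt{d/\lambda}$.** Take one BTL user whose log repeats every basis vector $\lceil\lambda\rceil$ times. Set

$$m=d-1,\qquad \alpha=0,\qquad R=\min\Big\{1,\sqrt{m/(\lceil\lambda\rceil+N/m)}\Big\}.$$

The average divergence in Lemma C.3 is at most $\frac{a^2}2(\lceil\lambda\rceil+N/m)\le\frac12$. The resulting bound $R/16$ has order $\min\{1,\sqrt{d/\lambda},d/\sqrt N\}$.

**The link term: logs.** Let $k^*=(\chi N/\omega^2)^{1/4}$, and set

$$k=\max\Big\{1,\min\big\{\lfloor k^*\rfloor,\lfloor\tfrac{d-1}\omega\rfloor\big\}\Big\},\qquad m=\omega k,\qquad\alpha=\tfrac12,\qquad R=\min\Big\{\frac12,\frac m{2\sqrt N},\frac{\sqrt\chi}{64k}\Big\}.$$

There are $\omega$ users, all with vector $\theta_\tau$. Index coordinates $1,\dots,m$ by pairs $(v,j)$ with $1\le v\le\omega$ and $1\le j\le k$. Put

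$$b_{vj}=16aj,\qquad g^2=4\|b\|^2+\tfrac12,\qquad s=(m\chi)^{-1/2}.$$

Then $\|b\|^2\le256R^2k^2\le\chi/16$.

User $v$ has the rows $s(b_{vj}e_0+e_{vj})$ for $j\le k$. User $1$, who is the test user, also has the row $sge_0$ and the rows $se_i$ for $i>m$. All rows have norm at most $1$, and each is repeated $\lceil2\lambda/s^2\rceil$ times.

One repetition contributes $s^2$ times the quadratic form

$$\sum_{i=1}^m(b_ix_0+x_i)^2+g^2x_0^2+\sum_{i>m}x_i^2.$$

We have $x_i^2/2-b_i^2x_0^2\le(b_ix_0+x_i)^2\le2x_i^2+2b_i^2x_0^2$. So the eigenvalues of this form lie between $1/2$ and $\max\{2,6\|b\|^2+1/2\}\le\chi/2$. Also $\omega_{\mathcal V}\le|\mathcal V|=\omega$. The three conditions of the theorem therefore hold.

**The link term: links.** Row $(v,j)$ has reward difference $sa(8j+\tau_{vj})$. Let $\varrho_v$ be the odd, piecewise linear interpolant that maps $sa(8j+\tau_{vj})$ to $8saj$ for each $j\le k$ and is the identity for $t\ge8sa(k+1)$. Its slopes lie in $[4/5,4/3]$, and $|\varrho_v(t)-t|\le sa$ everywhere. Moreover,

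$$8sa(k+1)\le16sak\le s\|b\|\le sg/2\le1/2.$$

Thus $\varrho_v$ fixes $sg/2$ and maps $[-2,2]$ onto itself. On that interval, the link $F_v=\sigma\circ\varrho_v-1/2$ has slopes in $[1/12,1/3]$, so Assumption 2.1 holds.

The offline win probabilities are $\sigma(8saj)$, $\sigma(sg/2)$ and $1/2$. None depends on $\tau$, so the logs carry no information about it.

**The link term: queries.** Flipping $\tau_i$ changes $\varrho_1(\theta_\tau^\top z)$ by at most $2a|z_i|+2sa$. One query therefore contributes at most $a^2(z_i^2+s^2)$ to the $i$-th divergence, and at most $2a^2$ to the sum over $i$. The average divergence is at most $2a^2N/m=2R^2N/m^2\le1/2$. Lemma C.3 gives the lower bound $R/16$.

If $k^*<1$, then $k=1$ and $m/(2\sqrt N)>1$, so $R\ge1/32$. Otherwise, $k\le k^*$ and $m\ge\frac12\min\{\omega k^*,d-1\}$. Since

$$\frac{\omega k^*}{\sqrt N}=\frac{\sqrt\chi}{k^*}=\Big(\frac{\omega^2\chi}N\Big)^{1/4},$$

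in both cases $R\ge\frac1{64}\min\{1,d/\sqrt N,(\omega^2\chi/N)^{1/4}\}$. ∎

### B.8. Proof of Corollary 4.4

For the upper bound, apply Theorem 4.2 with $r=0$ and $\delta=1/(2N)$. Lemma 3.2 gives $\mathcal V_{\hat\gamma}=\mathcal R_{\hat\gamma}$, and the failure event adds at most $1/N$ to the expected loss. The instances of Theorem 4.3 belong to the class, because they have $\gamma=\infty$ and $\mathcal R_{\hat\gamma}$ contains every user for large $\hat\gamma$. ∎

## C. Technical Lemmas

**Lemma C.1** (Uniform noise bound). *Call a set of users a base set if it is a singleton or one of the sets $\mathcal R_{\hat\gamma}$. With probability at least $1-\delta/4$, the following holds for all $k\le n$, all $\theta'\in\Theta$, all base sets $\mathcal R$, and all sets $\mathcal W$ disjoint from $\mathcal R$. For the stacked logs of $\mathcal R\cup\mathcal W$,*

$$\max\{\|Q(\theta')\eta\|,\|\Pi\eta\|\}\le5\sqrt{(d+|\mathcal W|)\iota},$$

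*where $\Pi$ projects onto the column space of $Z$. For a single user, also $\|P(\theta')\eta\|\le5\sqrt{(d+k)\iota}$.*

*Proof.* The entries of $\eta$ are independent and centered, and each lies in an interval of length $1$. Let $O$ be a fixed orthogonal projection of rank at most $r$. Hoeffding's inequality on a $1/2$-net of the unit sphere of its range gives

$$\mathbb P(\|O\eta\|>t)\le5^re^{-t^2/2}.$$

For fixed $k$, all cells are determined by at most $3n^2\iota$ affine inequalities in $\theta'$. By Sauer's lemma, there are at most $(3n^2\iota+1)^{d+1}\le e^{6d\iota}$ binnings. The sets $\mathcal R_{\hat\gamma}$ are nested and do not depend on the labels, so there are at most $2n$ base sets. There are at most $n^j$ sets $\mathcal W$ of size $j$.

The ranks of $Q$ and $\Pi$ are at most $d$, and the rank of $P$ for one user is at most $3k\iota$. Using $e^{-\iota}\le\delta/(8n)$, the failure probability is at most

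$$\sum_{j\ge0}4n^{j+2}e^{6d\iota}5^de^{-12.5(d+j)\iota}+\sum_{k\ge1}ne^{6d\iota}5^{3k\iota}e^{-12.5(d+k)\iota}\le\frac\delta4.\qquad∎$$

**Lemma C.2** (Guarantee for Fit). *Let $\theta\in\Theta$, and write $y=q+\xi$, where $q$ stacks $F_v(Z_v\theta)$ over $v\in\mathcal V$. Suppose $\|Q(\theta')\xi\|\le\nu$ for all $\theta'\in\Theta$. Then $P=\mathrm{Fit}(\mathcal V,k)$ satisfies*

$$\|P^\perp Z\theta\|\le(6\nu+8b)/\kappa^2,\qquad b=\sqrt\Lambda/k+1.$$

*Proof.* We may assume $\Lambda>0$. Fix $\theta'\in\Theta$ and drop it from the notation. Put $D=\|P^\perp Z\theta\|$ and $T=\|Qy\|$. For any vectors $f,f'$,

$$\langle P^\perp f,f'\rangle=\sum_{\text{cells }C}\frac1{2|C|}\sum_{i,j\in C}(f_i-f_j)(f'_i-f'_j).$$

Each cell involves only one link, so the slope bounds give

$$\|P^\perp q\|\le D,\qquad\langle P^\perp Z\theta,q\rangle\ge\kappa D^2.\tag{13}$$

The range of $Q$ contains $P^\perp Z\theta$ and is contained in the range of $P^\perp$. Therefore

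$$\kappa D-\nu\le T\le D+\nu.\tag{14}$$

Let $g=Z^\top P^\perp y=(P^\perp Z)^\top Qy$. By (1), $\|P^\perp Z\theta'\|\le b$. Hence

$$\theta^\top g\ge\kappa D^2-\nu D,\qquad\theta'^\top g\le bT,\qquad\|g\|\le\sqrt\Lambda\,T.$$

Suppose $D>D_0:=(4\nu+8b)/\kappa$. Then $\nu\le\kappa D/4$, $b\le\kappa D/8$ and $T\le2D$. It follows that $(\theta-\theta')^\top g\ge\kappa D^2/2$ and $\|g\|^2\le4\Lambda D^2$. A step of Fit from $\theta'$ thus decreases the squared distance to $\theta$ by at least

$$\frac{\kappa^2D^2}{8\Lambda}-\frac{\kappa^2D^2}{16\Lambda}>\frac{4b^2}\Lambda\ge\frac4{k^2}.$$

The initial squared distance is at most $1$, so one of the first $k^2$ iterates has $D\le D_0$. By (14), the selected iterate has $T\le D_0+\nu$, and hence $D\le(D_0+2\nu)/\kappa\le(6\nu+8b)/\kappa^2$. ∎

The last lemma is the method of Assouad (1983), adapted to our loss.

**Lemma C.3** (Reduction to sign recovery). *Number the coordinates $0,\dots,d-1$. Take one context, $\phi(x,a)=a$, and the action set*

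$$\{a:|a_0|\le\tfrac12,\ \|(a_1,\dots,a_{d-1})\|\le\tfrac12\},$$

*whose differences include the unit ball. Let $m\le d-1$. For $\tau\in\{\pm1\}^m$, let*

$$\theta_\tau=\alpha e_0+\frac R{\sqrt m}\sum_{i=1}^m\tau_ie_i\in\Theta,$$

*and let $\mathbb P_\tau$ be the law of all observations. Write $\tau^{(i)}$ for $\tau$ with entry $i$ flipped. If $\frac1m\sum_i\mathrm{KL}(\mathbb P_\tau\|\mathbb P_{\tau^{(i)}})\le\frac12$ for every $\tau$, then $\mathbb E_\tau\mathrm{SubOpt}(\hat\pi)\ge R/16$ for some $\tau$.*

*Proof.* Let $\hat a$ be the chosen action, and put $f=2(\hat a_1,\dots,\hat a_m)$ and $\bar\tau=\tau/\sqrt m$. Since $\|f\|\le1$,

$$\mathrm{SubOpt}(\hat\pi)\ge\frac R2(1-\bar\tau^\top f)\ge\frac R4\|\bar\tau-f\|^2\ge\frac R{4m}\,\#\{i:\operatorname{sign}f_i\ne\tau_i\}.$$

Draw $\tau$ and $i$ uniformly. By Pinsker's and Jensen's inequalities, the mean total variation distance between $\mathbb P_\tau$ and $\mathbb P_{\tau^{(i)}}$ is at most $1/2$. The sign of $f_i$ is therefore wrong with probability at least $\frac12(1-\frac12)=\frac14$, which proves the claim. ∎
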